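\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}

\title[Causal strength near degenerate discrete systems]{Causal strength near degenerate discrete systems: A sharp impossibility result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A causal system is degenerate if its response has several Markov boundaries. Wang and Wang showed that at such a system no measure of causal strength satisfying their other criteria can be continuous. For variables with finite alphabets, we determine the dimension of this failure. We attach to each system an integer $d$, the largest projective dimension, over all fields, of the monomial ideal generated by its Markov boundaries. Consider any measure that is continuous on positive distributions and nonzero exactly on their Markov boundaries. We prove that arbitrarily small perturbations of a degenerate system move $d$ of its relative strengths through a fixed set of positive volume. The same holds for the strengths themselves if the measure does not underestimate groups of variables. We then construct one measure that attains both bounds at all degenerate systems and is continuous at every other system. If single strengths are instead bounded below by conditional mutual information within the boundary, the exact worst-case number of undetermined strengths among $k$ is $\lfloor k/2\rfloor$.
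\begin{flushleft}
{\bf KEY WORDS:} Causal strength; Impossibility theorem; Markov boundary; Monomial ideal.
\end{flushleft}
\end{abstract}
\maketitle

\section{Introduction}

A quantitative causal analysis usually ends with a list of numbers, one for each possible direct cause of a response $Y$. Conditional mutual information, causal strength (Janzing et al., 2013) and part mutual information (Zhao et al., 2016) all produce such lists. Wang \& Wang (2020) found an obstruction to this practice. Call a system degenerate if $Y$ has more than one Markov boundary, and take a variable that lies in some boundary but not in all. They proved that no measure of its strength can be continuous, vanish outside a unique boundary, and obey a suitable lower bound inside it. They also showed that causal strength and part mutual information take a whole interval of values near such a system, and compared this with Picard's great theorem.

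These results treat one arrow at a time, and they do not distinguish between degenerate systems. Yet systems differ in how much they leave open. If $Y$ depends on a variable that was recorded twice, one number describes how the credit is divided. If it was recorded ten times, nine numbers are needed. When the boundaries overlap in a complicated way, the right count is not evident. Nor is it evident whether a well-designed measure could reduce it.

In this paper, we find the exact count for variables with finite alphabets. It is an integer $d$ that depends only on the family of Markov boundaries, and that vanishes precisely for nondegenerate systems. We consider measures that are continuous on positive distributions and nonzero exactly on the Markov boundary of each such distribution. In Section~\ref{sec:lower}, we show that every such measure has $d$ relative strengths that fill a fixed $d$-dimensional set of positive volume in every neighborhood of a degenerate system. Under an additional criterion, which forbids the underestimation of groups, the strengths themselves do so. In Section~\ref{sec:upper}, we construct a single measure with exactly $d$ free strengths at every system. It meets the criteria of Wang \& Wang at every nondegenerate system, so their impossibility cannot be extended beyond degenerate ones. We also determine the worst case when the group criterion is replaced by the lower bound that they suggest. Section~\ref{sec:examples} gives examples, including six binary variables for which one free strength is due to torsion in cohomology.

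Other work on instability concerns the discontinuity of a single causal effect (Robins et al., 2003; Bellot, 2026), or the reversal of rankings between collinear features (Caraker et al., 2026). We know of no earlier result on the dimension of the joint indeterminacy. Our methods have precedents elsewhere. Topological obstructions govern replicable learning (Chase et al., 2023; Blondal et al., 2025), and Curto \& Vera (2016) use Betti numbers of monomial ideals to bound the dimension of neural codes from below. Our Lemma~\ref{lem:skeleton} is proved by classical obstruction theory, in the spirit of Wall (1965), Bestvina (1993) and the cellular resolutions of Bayer \& Sturmfels (1998).

\section{Background}

\subsection{Set-up}

Let $X=(X_1,\ldots,X_k)$ be the possible parents of $Y$, and let $S=\{1,\ldots,k\}$. Each variable has a fixed finite alphabet with at least two letters. We write $\mathbb{X}$ and $\mathbb{Y}$ for the sample spaces of $X$ and $Y$, $X_A$ for $(X_i)_{i\in A}$, and $X_{-i}$ for $X_{S\setminus\{i\}}$. The indicator vector of $A$ is $1_A$. Logarithms are to base $|\mathbb{Y}|$.

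Let $\fS$ be the set of joint distributions of $(X,Y)$, with the total variation distance. A distribution is \emph{positive} if every cell has positive probability, and $\fS_+$ is the set of these. A \emph{measure} is a map $f=(f_1,\ldots,f_k):\fS_+\to[0,\infty)^k$, where $f_i$ is the strength of $X_i\to Y$. For a signed measure we take absolute values.

\subsection{Measures of causal influence}
\label{sec:measures}

For $q\in\fS_+$ and $i\in S$, put
\[
q^*(y\mid x_{-i})=\sum_{x_i}q(y\mid x)q(x_i),\qquad q^*(x_i\mid x_{-i})=\sum_y q(x_i\mid y,x_{-i})q(y).
\]
Conditional mutual information, causal strength and part mutual information are
\begin{gather*}
\textsc{cmi}_i=E\log\frac{q(Y\mid X)}{q(Y\mid X_{-i})},\qquad
\textsc{cs}_i=E\log\frac{q(Y\mid X)}{q^*(Y\mid X_{-i})},\\
\textsc{pmi}_i=\textsc{cs}_i+E\log\frac{q(X_i\mid X_{-i})}{q^*(X_i\mid X_{-i})}.
\end{gather*}
We also consider the largest controlled direct effect $\textsc{cde}_i$. It is the largest total variation distance between $q(\cdot\mid x)$ and $q(\cdot\mid x')$, over $x,x'$ that differ only in coordinate $i$. All four measures are continuous on $\fS_+$. Each vanishes exactly when $Y$ and $X_i$ are independent given $X_{-i}$.

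\subsection{Markov blankets and Markov boundaries}

For $q\in\fS$ and $A\subseteq S$, the information on $Y$ that is lost by keeping only $X_A$ is
\[
G_q(A)=H_q(Y\mid X_A)-H_q(Y\mid X)\in[0,1].
\]
It is continuous in $q$ and nonincreasing in $A$. The set $A$ is a \emph{Markov blanket} if $G_q(A)=0$. The family $\cB(q)$ of blankets is an \emph{upset}, by which we mean a nonempty family of subsets of $S$ that is closed under taking supersets. Its minimal members are the \emph{Markov boundaries}, and they form the family $\Theta(q)$.

The distribution $q$ is \emph{degenerate} if $|\Theta(q)|\ge2$. Otherwise its unique boundary is denoted by $M(q)$ and is contained in every blanket. Positive distributions are nondegenerate (Pearl, 1988).

\subsection{An index of degeneracy}

For an upset $\cU$ and $A\in\cU$, the groups that can be deleted from $A$ form a simplicial complex,
\[
K_A=\{R\subseteq A: A\setminus R\in\cU\}.
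\]
We use reduced cohomology, with the usual convention $\tilde H^{-1}(\{\emptyset\};\Z)=\Z$.

\begin{definition}
The \emph{degeneracy index} of $\cU$ is
\[
d(\cU)=\max\{j\ge0:\ \tilde H^{j-1}(K_A;\Z)\ne0\text{ for some }A\in\cU\}.
\]
For $p\in\fS$ we write $d(p)=d(\cB(p))$.
\end{definition}

\begin{proposition}
\label{prop:index}
The index $d(\cU)$ is zero if and only if $\cU$ has a single minimal member. It is at most $k-\min_{A\in\cU}|A|$.
\end{proposition}

\begin{remark}
For a field $F$, let $I\subseteq F[z_1,\ldots,z_k]$ be the ideal generated by the monomials $\prod_{i\in M}z_i$, $M\in\Theta(p)$. By Hochster's formula (Miller \& Sturmfels, 2005, Theorem 1.34), the $j$th Betti number of $I$ is $\sum_{A\in\cB(p)}\dim\tilde H_{j-1}(K_A;F)$. The universal coefficient theorem then shows that $d(p)$ is the maximum over $F$ of the projective dimension of the module $I$. Our proofs do not use this description.
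\end{remark}

\section{How many causal strengths does degeneracy leave undetermined?}
\label{sec:lower}

\subsection{Motivation}

We begin with a simple form of joint indeterminacy, shared by the four measures above. A \emph{transversal} of $p$ is a subset of $S$ that meets every Markov boundary.

\begin{proposition}
\label{prop:ratio}
Let $f$ be continuous on $\fS_+$, with $f_i(q)>0$ exactly when $i\in M(q)$. Let $p$ be degenerate, $T$ a minimal transversal of $p$, and $w$ a probability vector on $T$. Then every neighborhood of $p$ contains a positive $q$ for which $(f_i(q))_{i\in T}$ is a positive multiple of $w$.
\end{proposition}

Thus the variables in $T$ can be put in any order and in any proportions. In general, however, Proposition~\ref{prop:ratio} captures only part of the indeterminacy. The next definition provides a count. It uses the set of values taken in every neighborhood of a point, as Picard's theorem does.

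\begin{definition}
Let $\varphi$ be a continuous map into $\R^k$, defined on the positive distributions near $p$. For $J\subseteq S$, let $V_J(\varphi,p)$ be the set of $t\in\R^J$ such that every neighborhood of $p$ contains a positive $q$ with $\varphi_i(q)=t_i$ for all $i\in J$. A nonempty set $J$ is \emph{free} if $V_J(\varphi,p)$ has positive Lebesgue measure. Let $\nu(\varphi,p)$ be the largest size of a free set, or $0$ if there is none.
\end{definition}

The set $V_J(\varphi,p)$ is measurable, being a countable intersection of $\sigma$-compact sets.

\subsection{Criteria for causal effect measures}

We call a measure \emph{admissible} if it satisfies the following criteria.

C1$'$. The map $f$ is continuous on $\fS_+$.

C2. If $q\in\fS_+$ and $i\notin M(q)$, then $f_i(q)=0$.

C3$'$. If $q\in\fS_+$ and $i\in M(q)$, then $f_i(q)>0$.

These are weak forms of criteria C1--C3 of Wang \& Wang (2020). Their C1 asks for continuity at degenerate distributions as well. Their C3 asks for a positive lower bound that depends only on the distribution of $(X_{M(q)},Y)$. The bound they suggest, the conditional mutual information within the boundary, gives our next criterion.

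C3$''$. If $q\in\fS_+$ and $i\in M(q)$, then $f_i(q)\ge G_q(M(q)\setminus\{i\})$.

We add a criterion for groups.

C4. For every $\lambda>0$ there is $c>0$ such that, whenever $q\in\fS_+$ and $G_q(A)\ge\lambda$, some $i\notin A$ has $f_i(q)\ge c$.

Criterion C4 rules out the underestimation for which \textsc{cmi} is criticized. It says that discarding variables with very small reported strengths loses little information on $Y$. Taking $A=M(q)\setminus\{i\}$ shows that C2 and C4 imply C3$'$, and that they imply C3$''$ if one can take $c=\lambda$.

The four measures of Section~\ref{sec:measures} are admissible. Both \textsc{cs} and \textsc{pmi} satisfy C3$''$, since they exceed its right-hand side by averages of Kullback--Leibler divergences. The measure \textsc{cde} satisfies C4. Indeed, if $\textsc{cde}_i<c$ for all $i\notin A$, then each $q(\cdot\mid x)$ is within $kc$ of $q(\cdot\mid x_A)$, and entropy is uniformly continuous.

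A measure without C4 may shrink all the disputed strengths to zero, as \textsc{cmi} does. To see what remains of the comparison between variables, we normalize. For degenerate $p$, put
\[
b_p(q)=\max_{M\in\Theta(p)}\ \min_{i\in M}f_i(q).
\]
If variables are selected in decreasing order of strength until they form a blanket of $p$, then $b_p(q)$ is the strength of the last one. We call $f/b_p$ the \emph{relative strengths}.

Let $\lambda_p$ be half the smallest positive value of $G_p$. Then
\[
\mathfrak{N}_p=\{q\in\fS: G_q(A)>\lambda_p\text{ for all }A\notin\cB(p)\}
\]
is an open neighborhood of $p$. Every positive $q\in\mathfrak{N}_p$ has $M(q)\in\cB(p)$. For admissible $f$ it follows that $b_p(q)>0$, so the relative strengths are defined and continuous on $\mathfrak{N}_p\cap\fS_+$.

\subsection{An impossibility result}

\begin{theorem}
\label{thm:lower}
Let $f$ be admissible, let $p$ be degenerate, and let $d=d(p)$. Then $\nu(f/b_p,p)\ge d$. If $f$ also satisfies C4, then $\nu(f,p)\ge d$.

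More precisely, let $\varphi=f/b_p$ in the first case. In the second, let $\varphi=f/c$, where $c$ is given by C4 for $\lambda=\lambda_p$. For every $t\in(0,1)^k$, every neighborhood of $p$ contains a positive $q$ with $\varphi_i(q)=t_i$ for at least $d$ indices $i$. Moreover,
\begin{equation}
\label{eq:volume}
\sum_{|J|=d}\vol V_J(\varphi,p)\ge1.
\end{equation}
\end{theorem}

The proof uses a polyhedron that parametrizes the competing explanations of $Y$. For an upset $\cU$, let
\[
C(\cU)=\bigl\{v\in[0,1]^k:\ \{i:v_i=1\}\in\cU\bigr\}.
\]
This is a union of faces of the cube. Its $j$-skeleton $C(\cU)^{(j)}$ consists of those of its points that have at most $j$ coordinates in $(0,1)$.

Wang \& Wang (2020, Lemma 4) perturb a system so that one chosen boundary becomes unique. Our first lemma interpolates between all such choices.

\begin{lemma}
\label{lem:perturb}
For $p\in\fS$ and $\epsilon\in(0,1)$ there is a continuous map $Q_\epsilon:C(\cB(p))\to\fS_+$ such that, for all $v$, the distribution $Q_\epsilon(v)$ is within $2\epsilon$ of $p$ and $M(Q_\epsilon(v))\subseteq\supp v$.
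\end{lemma}

Call a map $\rho$ between subsets of $[0,1]^k$ \emph{zero-preserving} if $v_i=0$ implies $\rho_i(v)=0$. The second lemma gives the geometric meaning of the index.

\begin{lemma}
\label{lem:skeleton}
Let $\cU$ be an upset and $j\ge0$. A continuous zero-preserving map $C(\cU)\to C(\cU)^{(j)}$ exists if and only if $j\ge d(\cU)$. For $j=d(\cU)$ there is a Lipschitz one, denoted by $\rho_\cU$, which is constant if $d(\cU)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\cU=\cB(p)$ and $C=C(\cU)$. In both cases $\varphi$ is continuous on $\mathfrak{N}_p\cap\fS_+$, vanishes outside $M(q)$, and satisfies
\begin{equation}
\label{eq:ones}
\{i:\varphi_i(q)\ge1\}\in\cU.
\end{equation}
For $f/b_p$, this follows from the definition of $b_p$. For $f/c$, suppose that the set $A$ in \eqref{eq:ones} is not in $\cU$. Then $G_q(A)>\lambda_p$, and C4 gives $i\notin A$ with $\varphi_i(q)\ge1$, which is absurd.

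Fix $t\in(0,1)^k$ and a neighborhood $\mathfrak{N}\subseteq\mathfrak{N}_p$ of $p$. Choose $\epsilon$ with $Q_\epsilon(C)\subseteq\mathfrak{N}$, and put $h=\varphi\circ Q_\epsilon$. Suppose that for every $v\in C$, fewer than $d$ of the numbers $|h_i(v)-t_i|$ vanish. The $d$th smallest of them is then a positive continuous function on the compact set $C$. It therefore exceeds some $\eta>0$, which we take smaller than every $t_i$ and $1-t_i$.

Let $\psi_i$ equal $0$ below $t_i-\eta$, equal $1$ above $t_i+\eta$, and be linear in between. Put $\rho_i(v)=\psi_i(h_i(v))$. The continuous map $\rho$ is zero-preserving by Lemma~\ref{lem:perturb} and C2, and it takes values in $C$ by \eqref{eq:ones}. At most $d-1$ coordinates of $\rho(v)$ lie in $(0,1)$. This contradicts Lemma~\ref{lem:skeleton}, and proves the assertion about $t$.

Apply this assertion to the balls of radius $1/n$ about $p$. One set $J$ of $d$ indices serves for infinitely many $n$, so $t_J\in V_J(\varphi,p)$. Hence the cylinders $V_J(\varphi,p)\times(0,1)^{S\setminus J}$ cover $(0,1)^k$. This gives \eqref{eq:volume}, and so some set of size $d$ is free.
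\end{proof}

\begin{remark}
Under C4, some $J$ of size $d$ has $\vol V_J(f,p)\ge c^d/\binom kd$. Consider a confidence region for $(f_i)_{i\in J}$, based on $n$ independent observations, with coverage at least $1-a$ throughout $\fS_+$. Probabilities of sample events are continuous in the distribution, so under $p$ the region contains each point of $V_J(f,p)$ with probability at least $1-a$. Its expected volume under $p$ is thus at least $(1-a)c^d/\binom kd$ for every $n$. This is the argument of Gleser \& Hwang (1987).
\end{remark}

\section{Measures with the fewest undetermined strengths}
\label{sec:upper}

\subsection{Attaining the bound at every system}

We now show that the number $d(p)$ in Theorem~\ref{thm:lower} cannot be increased for any $p$. The measure that shows this does not depend on $p$, and is defined on all of $\fS$.

\begin{theorem}
\label{thm:upper}
For any finite alphabets there is a map $f^*:\fS\to[0,1]^k$ with the following properties.
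\begin{enumerate}
\item[(i)] For every $q\in\fS$, the vector $f^*(q)$ vanishes outside one of the Markov boundaries of $q$, and $\max_{i\notin A}f_i^*(q)\ge G_q(A)$ for all $A\ne S$.
\item[(ii)] The map $f^*$ is continuous at every nondegenerate distribution.
\item[(iii)] For every $p\in\fS$, $\nu(f^*,p)=d(p)$. For every degenerate $p$, also $\nu(f^*/b_p,p)=d(p)$.
\end{enumerate}
In particular, $f^*$ is admissible and satisfies C3$''$ and C4.
\end{theorem}

The idea is to apply $\rho_\cU$ whenever the blankets of $q$ are approximately those in $\cU$. Near one distribution, many upsets compete for this role at different scales. We use them all, in an order that makes the discontinuities harmless.

The vectors that satisfy the inequalities in (i) form the set
\[
P(q)=\{u\in[0,1]^k:\ \max_{i\notin A}u_i\ge G_q(A)\text{ for all }A\ne S\}.
\]
Note that $C(\cB(q))\subseteq P(q)$, and that $\{(q,u):u\in P(q)\}$ is closed. For an upset $\cU$, let
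\[
\alpha(q)=\max_{A\in\cU}G_q(A),\qquad \beta(q)=\min_{A\notin\cU}G_q(A),
\]
with $\beta=1$ if $\cU$ contains all sets. For $u\in P(q)$, put $\Phi_\cU(q,u)=u$ if $\alpha(q)\ge\beta(q)$. Otherwise put $s=\alpha(q)/\beta(q)$ and
\begin{equation}
\label{eq:step}
\Phi_\cU(q,u)=\max\Bigl\{\min(1,2-2s)\,\rho_\cU\bigl(\min(1,u/\beta(q))\bigr),\ \min(u,2s)\Bigr\},
\end{equation}
where maxima and minima are taken coordinatewise.

\begin{lemma}
\label{lem:step}
Let $\cU$ be an upset.
\begin{enumerate}
\item[(a)] For each $q$, $\Phi_\cU(q,\cdot)$ is a well-defined, zero-preserving, Lipschitz map of $P(q)$ into itself.
\item[(b)] Suppose that $\cU$ is not a proper subfamily of $\cB(p)$. If $q_n\to p$, $u_n\in P(q_n)$ and $u_n\to u$, then $\Phi_\cU(q_n,u_n)\to\Phi_\cU(p,u)$.
\item[(c)] Suppose that $\cU=\cB(p)$. The distance from $\Phi_\cU(q,u)$ to the image of $\rho_\cU$ is zero at $q=p$, and tends to zero as $q\to p$, uniformly in $u\in P(q)$.
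\end{enumerate}
\end{lemma}

\begin{algo}[The measure $f^*$]
\label{alg}
Fix a list $\cU_1,\ldots,\cU_N$ of all upsets, in nondecreasing order of cardinality.
\begin{enumerate}
\item {\bf Input} a distribution $q\in\fS$.
\item {\bf Set} $u^0(q)=1_M$, where $M$ is the lexicographically first Markov boundary of $q$.
\item {\bf For} $l=1,\ldots,N$, {\bf set} $u^l(q)=\Phi_{\cU_l}(q,u^{l-1}(q))$.
\item {\bf Output} $f^*(q)=u^N(q)$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $u^0(q)\in P(q)$, part (i) follows from Lemma~\ref{lem:step}(a).

Fix $p\in\fS$. Let $\cU_j=\cB(p)$, and let $D$ be the image of $\rho_{\cU_j}$. This is a compact subset of $P(p)$, contained in finitely many cubes of dimension at most $d(p)$. Let $\Psi:P(p)\to P(p)$ be the composition of steps $j+1,\ldots,N$ for the input $p$. It is Lipschitz by Lemma~\ref{lem:step}(a).

Suppose that $q_n\to p$. By Lemma~\ref{lem:step}(c), whatever the earlier steps do, a subsequence of $u^j(q_n)$ converges to a point $u\in D$. For $l>j$ we have $|\cU_l|\ge|\cB(p)|$, so Lemma~\ref{lem:step}(b) applies to every later step. Hence $f^*(q_n)\to\Psi(u)$ along this subsequence. It follows that all limit values of $f^*$ at $p$, including $f^*(p)$, lie in $\Psi(D)$.

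If $p$ is nondegenerate, then $D$ is one point. This proves (ii), and gives $\nu(f^*,p)=0=d(p)$.

Let $p$ be degenerate. Since $f^*$ is bounded, $V_J(f^*,p)$ lies in the projection of $\Psi(D)$ to $\R^J$. This is a Lipschitz image of $D$, so it has measure zero when $|J|>d(p)$. On $P(p)$, the Lipschitz function $b(u)=\max_{M\in\Theta(p)}\min_{i\in M}u_i$ is at least $2\lambda_p$, because $\{i:u_i\ge2\lambda_p\}$ must be a blanket of $p$. Thus $u\mapsto u/b(u)$ is Lipschitz on $P(p)$ and continuous near it, and the same argument applies to $f^*/b_p$. Theorem~\ref{thm:lower} supplies the reverse inequalities in (iii).
\end{proof}

\begin{remark}
Algorithm~\ref{alg} is meant as an extremal example. It has one step for each upset, need not be symmetric in the variables, and may use the distribution of variables outside the boundary. Further requirements of these kinds leave Theorem~\ref{thm:lower} intact, but could make its bound unattainable.
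\end{remark}

\subsection{Without the group criterion}

Causal strength does not satisfy C4. Let three binary variables equal a common fair bit with probability $1-\epsilon$, and be independent fair bits otherwise. Let $Y$ be their majority, flipped with probability $\epsilon$. Changing one coordinate of a constant triple does not change its majority, so $\textsc{cs}_i\le\epsilon$ for each $i$, although $G_q(\emptyset)\to1$ as $\epsilon\to0$.

For such measures, Theorem~\ref{thm:lower} concerns only relative strengths. The next result gives the exact worst case for the strengths themselves under C3$''$. Its first part applies to \textsc{cs} and \textsc{pmi}.

\begin{theorem}
\label{thm:half}
Let $k\ge2$ and $m=\lfloor k/2\rfloor$.
\begin{enumerate}
\item[(i)] There is a distribution $p$ of binary variables such that every admissible $f$ satisfying C3$''$ has $V_{\{1,\ldots,m\}}(f,p)\supseteq(0,1)^m$. In particular, $\nu(f,p)\ge m$.
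\item[(ii)] For any finite alphabets there is an admissible $f$ satisfying C3$''$ with $\nu(f,p)\le m$ for all $p\in\fS$.
\end{enumerate}
\end{theorem}

As shown below, $d(p)$ can equal $k-1$. Hence for $k\ge3$, C4 cannot be replaced by C3$''$ in Theorem~\ref{thm:lower}.

\section{Examples}
\label{sec:examples}

Every pattern of Markov boundaries occurs with binary variables. The construction is like that for candidate keys in databases (Demetrovics, 1979).

\begin{proposition}
\label{prop:realize}
For every upset $\cU$ there is a distribution $p$ of binary variables with $\cB(p)=\cU$.
\end{proposition}

Example 1: Repeated variables. Suppose that the boundaries are the sets with one member from each of several disjoint groups, of sizes $k_1,\ldots,k_r$. If a blanket $A$ has a member outside these groups, then $K_A$ is a cone. Otherwise $K_A$ is a join of boundaries of simplices. It is then a sphere of dimension $\sum_j(a_j-1)-1$, where $a_j$ is the number of members of $A$ in group $j$. Therefore
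\[
d(p)=\sum_j(k_j-1).
\]
One group of size $k$ gives the largest possible index, $k-1$. For $r$ pairs the index is $r$, although every minimal transversal has size two. In Wang \& Wang (2020), the systems of Figure 1 and Setting 2 have index one. Their Setting 4 has two duplicated variables and index two.

Example 2: Any $r$ variables suffice. Suppose that the boundaries are all the sets of size $r$, where $1\le r<k$. Then $K_S$ is the $(k-r-1)$-skeleton of a $(k-1)$-simplex, whose top reduced cohomology is nonzero. By Proposition~\ref{prop:index}, $d(p)=k-r$.

Example 3: Torsion. Let $k=6$, and let the boundaries be the complements of
\[
123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246.
\]
These are the triangles of the six-vertex real projective plane, which is thus $K_S$. Its rational reduced cohomology vanishes, but $\tilde H^2(K_S;\Z)=\Z/2$. With Proposition~\ref{prop:index}, this gives $d(p)=3$. The minimal transversals are the ten triples missing from the list, so Proposition~\ref{prop:ratio} exhibits only two free ratios at a time. Nevertheless every admissible measure has at least three free relative strengths here, and $f^*$ has exactly three.

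\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

This part contains the remaining proofs.

\subsection{Proof of Proposition~\ref{prop:index}}

The maximal faces of $K_A$ are the sets $A\setminus M$, where $M\subseteq A$ is minimal in $\cU$. This gives the upper bound. If $M$ is the only minimal member, then $K_A$ is a nonempty simplex for $A\ne M$ and is $\{\emptyset\}$ for $A=M$. Hence $d(\cU)=0$.

Otherwise choose $A$ minimal among the sets that contain at least two minimal members of $\cU$. Any two of the minimal members inside $A$ have union $A$. Thus $K_A$ has at least two maximal faces, and they are nonempty and pairwise disjoint. So $\tilde H^0(K_A;\Z)\ne0$ and $d(\cU)\ge1$.

\subsection{Proof of Lemma~\ref{lem:perturb}}

For $M\in\Theta(p)$, put $\kappa_M(y\mid x)=p(y\mid x_M)$ if $p(x_M)>0$, and $\kappa_M(y\mid x)=1/|\mathbb{Y}|$ otherwise. For $v\in C(\cB(p))$, let $(\omega_M(v))_{M\in\Theta(p)}$ be the probability vector proportional to $\prod_{i\in M}v_i$. At least one of these products equals $1$, so the weights are continuous. Define
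\[
Q_\epsilon(v)(x,y)=\Bigl\{(1-\epsilon)p(x)+\frac{\epsilon}{|\mathbb{X}|}\Bigr\}
\Bigl\{(1-\epsilon)\sum_M\omega_M(v)\kappa_M(y\mid x)+\frac{\epsilon}{|\mathbb{Y}|}\Bigr\}.
\]
This distribution is positive and continuous in $v$. When $p(x)>0$, every $\kappa_M(y\mid x)$ equals $p(y\mid x)$. Hence $Q_\epsilon(v)\ge(1-\epsilon)^2p$, and the distance to $p$ is at most $2\epsilon$. Only boundaries inside $\supp v$ have positive weight. So $\supp v$ is a blanket of $Q_\epsilon(v)$, and contains its unique boundary.

\subsection{Proof of Proposition~\ref{prop:ratio}}

For a probability vector $z$ on $T$, put $v_i(z)=z_i/\max_jz_j$ for $i\in T$, and $v_i(z)=1$ for $i\notin T$. Minimality of $T$ makes $(S\setminus T)\cup\{i\}$ a blanket for every $i\in T$. Hence $v(z)\in C(\cB(p))$.

Take $\epsilon$ so small that all $q_z=Q_\epsilon(v(z))$ lie in $\mathfrak{N}_p$ and in the given neighborhood. Then $M(q_z)\in\cB(p)$, so $M(q_z)$ meets $T$. Consequently
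\[
z\mapsto\Bigl(f_i(q_z)\Big/\sum_{j\in T}f_j(q_z)\Bigr)_{i\in T}
\]
is a continuous map of the simplex to itself. It sends each face into itself, because $z_i=0$ implies $i\notin M(q_z)$. The straight-line homotopy to the identity shows that it has degree one relative to the boundary. It is therefore onto.

\subsection{Proof of Lemma~\ref{lem:skeleton}}

Write $C=C(\cU)$ and $d=d(\cU)$. For $A\in\cU$, define the subcomplexes
\[
C_A=\{v\in C:\supp v\subseteq A\},\qquad L_A=\{v\in C:\supp v\subsetneq A\}.
\]
The points of $C_A$ are the vectors $1_A-w$ with $w\in[0,1]^k$ and $\supp w\in K_A$. Such a point lies in $L_A$ exactly when $\max_iw_i=1$. Thus $C_A$ is the cone over $L_A$ with apex $1_A$, and is contractible. If $A$ is minimal, then $C_A=\{1_A\}$ and $L_A$ is empty.

The cells of $C_A$ outside $L_A$ are indexed by $R\in K_A$: the coordinates in $R$ vary, and those in $A\setminus R$ equal $1$. Modulo $L_A$, the boundary of such a cell is the alternating sum of the cells indexed by $R\setminus\{i\}$, $i\in R$. The relative cellular chain complex is therefore the augmented chain complex of $K_A$, shifted by one. Hence
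\begin{equation}
\label{eq:cohomology}
H^n(C_A,L_A;\Z)\cong\tilde H^{n-1}(K_A;\Z).
\end{equation}

\emph{Necessity.} Let $\rho:C\to C^{(j)}$ be continuous and zero-preserving. It maps each pair $(C_A,L_A)$ into itself. Move $v$ linearly to $\max\{v,\rho(v)\}$, and from there linearly to $\rho(v)$. Every intermediate point dominates $v$ or $\rho(v)$, so it lies in $C$. Its support lies in $\supp v$. So $\rho$ is homotopic to the identity as a map of the pair $(C_A,L_A)$.

On the other hand, $\rho$ factors through $(C_A^{(j)},L_A^{(j)})$, which has no cohomology above degree $j$. Thus $H^n(C_A,L_A;\Z)=0$ for all $n>j$ and all $A\in\cU$. By \eqref{eq:cohomology}, $d\le j$.

\emph{Sufficiency.} It is enough to treat $j=d$. If $d=0$, then $\cU$ has a single minimal member $M$, and the constant map $1_M$ works.

Let $d\ge1$. We define $\rho$ on $C_A$, with values in $C_A^{(d)}$, by induction on $|A|$. For minimal $A$, put $\rho(1_A)=1_A$. For other $A$, the map is already defined and continuous on $L_A$, which is the union of the closed sets $C_B$ with $B\in\cU$ and $B\subsetneq A$. It remains to extend $\rho:L_A\to C_A^{(d)}$ over $C_A$. The new points have support exactly $A$, so any extension is zero-preserving, and extensions for different $A$ do not conflict. As the $d$-skeleton of a contractible complex, $C_A^{(d)}$ is $(d-1)$-connected.

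Suppose that $d\ge2$. We use the following extension theorem (Hatcher, 2002, Corollary 4.73). If $(W,L)$ is a CW pair, $Z$ is a simply connected CW complex, and $H^{n+1}(W,L;\pi_n(Z))=0$ for all $n$, then every map $L\to Z$ extends to $W$. Take $(W,L)=(C_A,L_A)$ and $Z=C_A^{(d)}$. For $n<d$ the coefficient group vanishes. By \eqref{eq:cohomology}, the integral cohomology of the pair vanishes in every degree above $d$. For a finite pair and any abelian group $\Gamma$, the universal coefficient theorem gives
\[
H^{n+1}(W,L;\Gamma)\cong\bigl(H^{n+1}(W,L;\Z)\otimes\Gamma\bigr)\oplus\operatorname{Tor}\bigl(H^{n+2}(W,L;\Z),\Gamma\bigr).
\]
This vanishes for $n\ge d$, so the extension exists.

Suppose that $d=1$. Then $Z=C_A^{(1)}$ is a connected graph, and $H^1(L_A;\Z)\cong H^2(C_A,L_A;\Z)=0$. The fundamental group of a component of $L_A$ thus has no nonzero homomorphism to $\Z$. Its image in the free group $\pi_1(Z)$ is free, and must therefore be trivial. On each component, $\rho$ lifts to the universal cover of $Z$, which is a tree. Since $Z$ is connected, $\rho$ is homotopic to a constant on all of $L_A$. It therefore extends over the cone $C_A$.

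\emph{A Lipschitz choice.} Approximate each coordinate of $\rho$ on $C$ to within $1/4$ by a polynomial. Compose with the function that equals $0$ below $1/4$, equals $1$ above $3/4$, and is linear in between. The new map is Lipschitz, and agrees with $\rho$ in every coordinate where $\rho$ equals $0$ or $1$. So it is zero-preserving and takes values in $C^{(d)}$.

\subsection{Proof of Lemma~\ref{lem:step}}

(a) We may assume that $\alpha(q)<\beta(q)$. For $u\in P(q)$, the set $B=\{i:u_i\ge\beta(q)\}$ lies in $\cU$. Otherwise $G_q(B)\ge\beta(q)$, and some $i\notin B$ would have $u_i\ge\beta(q)$. Hence $\min(1,u/\beta(q))\in C(\cU)$, and \eqref{eq:step} is well defined. The formula is Lipschitz in $u$, preserves zeros, and has values in $[0,1]^k$.

If $s\ge1/2$, then $\Phi_\cU(q,u)\ge u$, so the output is in $P(q)$. Let $s<1/2$ and $A\ne S$. If $A\in\cU$, then $G_q(A)\le\alpha(q)\le s$, because $\beta(q)\le1$. The second term of \eqref{eq:step} then gives
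\[
\max_{i\notin A}\min(u_i,2s)\ge G_q(A).
\]
If $A\notin\cU$, we use the first term, which lies in $C(\cU)$. Its coordinates equal to $1$ form a member of $\cU$, so one of them is outside $A$. In both cases the inequality for $A$ holds.

(b) The equality $\alpha(p)=0$ means that $\cU\subseteq\cB(p)$. The equality $\beta(p)=0$ means that $\cB(p)\not\subseteq\cU$. By hypothesis they do not both hold. If $\beta(p)=0<\alpha(p)$, then $\Phi_\cU(q,\cdot)$ is the identity for $q$ near $p$. If $\beta(p)>0$, then near $p$ the map is given by \eqref{eq:step} with $s=\min(1,\alpha/\beta)$, since that formula returns $u$ at $s=1$. This expression is jointly continuous.

(c) Here $\alpha(p)=0<\beta(p)$, so $s$ vanishes at $p$ and tends to zero as $q\to p$. For $s<1/2$, every coordinate of \eqref{eq:step} is within $2s$ of the corresponding coordinate of $\rho_\cU(\min(1,u/\beta(q)))$.

\subsection{Proof of Theorem~\ref{thm:half}}

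(i) Under $p$, let $X_1,\ldots,X_m$ be independent fair bits, let $X_{m+j}=X_j$ for $j\le m$, and let $Y=X_1+\cdots+X_m\bmod2$. If $k$ is odd, let $X_k$ be another independent fair bit. The set $A_j=S\setminus\{j,m+j\}$ has $G_p(A_j)=1$.

Given $t\in(0,1)^m$, take $\epsilon$ so small that $G_q(A_j)>t_j$ for all $j$ and all $q$ within $2\epsilon$ of $p$. For $z\in[0,1]^m$, put
\[
v_j=\min(1,2z_j),\qquad v_{m+j}=\min(1,2-2z_j),
\]
and $v_k=1$ if $k$ is odd. Then $v\in C(\cB(p))$. Let $q_z=Q_\epsilon(v)$.

If $z_j=0$, then $f_j(q_z)=0<t_j$ by C2. If $z_j=1$, then $m+j\notin M(q_z)$, and so
\[
G_{q_z}(M(q_z)\setminus\{j\})\ge G_{q_z}(A_j)>t_j.
\]
This forces $j\in M(q_z)$, and C3$''$ gives $f_j(q_z)>t_j$. Each function $f_j(q_z)-t_j$ thus has opposite signs on the two faces $z_j=0$ and $z_j=1$. By the Poincar\'e--Miranda theorem, these continuous functions have a common zero. As $\epsilon$ can be arbitrarily small, $t\in V_{\{1,\ldots,m\}}(f,p)$.

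(ii) For $q\in\fS_+$, let $\mu(q)$ be the smallest cell probability. Let $\pi_A(q)$ be the length of the interval of $\tau\in(0,1)$ for which
\[
\{i:f_i^*(q)>\tau\mu(q)\}=A.
\]
The weights $\pi_A$ are continuous on $\fS_+$ and sum to one. The sets of positive weight form a chain of subsets of $M(q)$. Put $\gamma(q)=\sum_A\pi_A(q)G_q(A)$ and
\[
f_i(q)=\sum_A\pi_A(q)\bigl\{G_q(A\setminus\{i\})-G_q(A)\bigr\}+\min\{\gamma(q),f_i^*(q)\}.
\]
This measure is bounded and satisfies C1$'$ and C2.

For $i\in M=M(q)$, the sum is nonnegative and is at least $G_q(M\setminus\{i\})-\gamma(q)$. Also $f_i^*(q)\ge G_q(M\setminus\{i\})$. Whichever term attains the minimum, C3$''$ follows, and with it C3$'$.

If $p\in\fS_+$, then $\nu(f,p)=0$ by continuity. Let $p\notin\fS_+$ and $q\to p$, so that $\mu(q)\to0$. We claim that eventually every set of positive weight is a blanket of $p$. This is trivial if $G_p$ vanishes identically. Otherwise define $\lambda_p$ and $\mathfrak{N}_p$ as before. For $q\in\mathfrak{N}_p$, the set $\{i:f_i^*(q)\ge\lambda_p\}$ is a blanket of $p$ by Theorem~\ref{thm:upper}(i). Once $\mu(q)<\lambda_p$, every set of positive weight contains it. This proves the claim, and shows that $\gamma(q)\to0$.

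Every limit value of $f$ at $p$ therefore lies in the convex hull of the vectors
\[
\bigl(G_p(B_l\setminus\{i\})\bigr)_{i\in S},\qquad l=0,\ldots,r,
\]
for some chain $B_0\subsetneq\cdots\subsetneq B_r$ of blankets of $p$. This hull has dimension at most $r\le k-|B_0|$. If $i\notin B_0$, then $B_l\setminus\{i\}$ contains $B_0$, so coordinate $i$ vanishes on the hull. Its dimension is thus also at most $|B_0|$, and hence at most $m$. There are finitely many chains, so no set of more than $m$ coordinates is free.

\subsection{Proof of Proposition~\ref{prop:realize}}

If $\cU$ contains all sets, take $Y$ constant. Otherwise, with probability $1/2$ let $X=0$ and $Y=0$. With probability $1/2$ let $Y=1$ and $X=1_{S\setminus B}$, where $B$ is uniform among the sets outside $\cU$. Since $B\ne S$, the response is a function of $X$. It is a function of $X_A$ exactly when no $B\notin\cU$ contains $A$, that is, when $A\in\cU$.

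\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bayer, D. \& Sturmfels, B. (1998). Cellular resolutions of monomial modules. \emph{J. Reine Angew. Math.} 502, 123--140.

Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.

Bestvina, M. (1993). The virtual cohomological dimension of Coxeter groups. In \emph{Geometric Group Theory, Vol.~1}. Cambridge University Press.

Blondal, A., Hatami, H., Hatami, P., Lalov, C. \& Tretiak, S. (2025). Simplicial covering dimension of extremal concept classes. arXiv:2511.11819.

Caraker, D., Arnold, B. \& Rhoads, D. (2026). The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.

Chase, Z., Moran, S. \& Yehudayoff, A. (2023). Stability and replicability in learning. In \emph{Proc. 64th IEEE Symposium on Foundations of Computer Science}.

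Curto, C. \& Vera, R. (2016). The Leray dimension of a convex code. arXiv:1612.07797.

Demetrovics, J. (1979). On the equivalence of candidate keys with Sperner systems. \emph{Acta Cybernetica} 4, 247--252.

Gleser, L. J. \& Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Ann. Statist.} 15, 1351--1362.

Hatcher, A. (2002). \emph{Algebraic Topology}. Cambridge University Press.

Janzing, D., Balduzzi, D., Grosse-Wentrup, M. \& Sch\"olkopf, B. (2013). Quantifying causal influences. \emph{Ann. Statist.} 41, 2324--2358.

Miller, E. \& Sturmfels, B. (2005). \emph{Combinatorial Commutative Algebra}. Springer.

Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

Robins, J. M., Scheines, R., Spirtes, P. \& Wasserman, L. (2003). Uniform consistency in causal inference. \emph{Biometrika} 90, 491--515.

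Wall, C. T. C. (1965). Finiteness conditions for CW-complexes. \emph{Ann. of Math.} 81, 56--69.

Wang, Y. \& Wang, L. (2020). Causal inference in degenerate systems: An impossibility result. In \emph{Proc. 23rd International Conference on Artificial Intelligence and Statistics}. arXiv:1711.04466.

Zhao, J., Zhou, Y., Zhang, X. \& Chen, L. (2016). Part mutual information for quantifying direct associations in networks. \emph{Proc. Natl. Acad. Sci. USA} 113, 5130--5135.

\endgroup

\end{document}
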